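\documentclass[a4paper]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\setlist[enumerate]{label={(\roman*)},leftmargin=*,noitemsep}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Rem}[Thm]{Remark}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\rr}{\varrho}
\newcommand{\eps}{\varepsilon}
\newcommand{\cl}[1]{\langle #1\rangle}
\DeclareMathOperator{\RE}{Re}
\DeclareMathOperator{\IM}{Im}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\Amp}{Amp}
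\DeclareMathOperator{\Sw}{Sw}
\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\Rec}{Rec}
\DeclareMathOperator{\Look}{Look}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A Solovay--Kitaev theorem for complex-valued\\ deep narrow neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\rr:\CC\to\CC$ be continuous and real differentiable at some point with non-zero derivative.
Geuchen, Jahn, and Matt showed that deep narrow networks with activation function $\rr$ are universal unless $\rr$ is holomorphic, antiholomorphic, or $\RR$-affine.
We prove that, under exactly these hypotheses, universal networks are automatically efficient.
Networks of constant width and depth $O(\log^4(1/\eps))$ approximate the ReLU $z\mapsto\max\{\RE z,0\}$ on the unit disc to accuracy $\eps$, so that they can simulate arbitrary ReLU networks.
Networks of width $2n+2m+O(1)$ and depth $O(\eps^{-2n/s})$ approximate the unit ball of maps of H\"older smoothness $s$ from a cube in $\CC^n$ to $\CC^m$, with weights that depend continuously on the target.
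For continuously chosen weights, this order is optimal for every such $\rr$.
No modulus of continuity and no second point of differentiability are assumed.
The depth constants depend on $\rr$, and the size of the weights is not restricted.
Both results also hold for real networks with a continuous non-affine activation function that has a non-zero derivative somewhere, with $\log^2$ in place of $\log^4$.
\end{abstract}

\section{Introduction}

How deep must a narrow complex-valued neural network (CVNN) be to reach a prescribed accuracy, if we know no more about its activation function than the universal approximation theorem asks for?
Call $\rr\in C(\CC;\CC)$ \emph{admissible} if it is real differentiable at some point with non-zero derivative and is neither holomorphic, nor antiholomorphic, nor $\RR$-affine.
Among the continuous functions with such a point, these are exactly the ones that give universal deep narrow networks \cite[Theorem~1.1]{GJM}.
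We prove the following.

\begin{Thm}\label{thm:main}
There is an absolute constant $W_0$ such that the following holds for every admissible $\rr$ and every $\eps\in(0,\frac12)$.
\begin{enumerate}
\item There is a CVNN $\Phi$ with activation function $\rr$, width $W_0$, and depth at most $C\log^4(1/\eps)$ such that
\[
|\Phi(z)-\max\{\RE z,0\}|\le\eps\qquad\text{for all }|z|\le1 .
\]
If the estimate is only required for $z\in[-1,1]$, depth $C\log^2(1/\eps)$ suffices. Here $C=C(\rr)$.
\item Let $n,m\in\NN$ and $s>0$. There is $L\le C\eps^{-2n/s}$ such that every $f\in\mathcal F^s(\Omega_n;\CC^m)$ is approximated uniformly to accuracy $\eps$ by a CVNN with activation function $\rr$, width $2n+2m+W_0$, and depth $L$, whose weights depend continuously on $f$. Here $C=C(\rr,n,m,s)$.
\end{enumerate}
\end{Thm}

Here $\Omega_n=[-1,1]^n+\ii[-1,1]^n$, and $\mathcal F^s$ is the unit ball of the H\"older space of order $s$; see Section~\ref{sec:prelim}.
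Real-valued neural networks (RVNNs) obey the same law.

\begin{Thm}\label{thm:real}
Let $\sigma\in C(\RR;\RR)$ be non-affine and differentiable at some point with non-zero derivative, and let $\eps\in(0,\frac12)$.
RVNNs with activation function $\sigma$ approximate to accuracy $\eps$
\begin{enumerate}
\item the function $\max\{t,0\}$ on $[-1,1]$, with width $W_0$ and depth at most $C(\sigma)\log^2(1/\eps)$;
\item every $f\in\mathcal F^s([-1,1]^n;\RR^m)$, with width $n+m+W_0$, depth at most $C(\sigma,n,m,s)\,\eps^{-n/s}$, and weights that depend continuously on $f$.
\end{enumerate}
\end{Thm}

The Solovay--Kitaev theorem \cite{DN} says that a universal set of quantum gates which is closed under inverses simulates any other gate at a cost polylogarithmic in $1/\eps$.
Part (i) is a statement of this kind for activation functions, although the proofs are unrelated.

\subsection{Rough activation functions}\label{sec:rough}

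Admissible functions can be very irregular.
If $w$ is continuous and nowhere real differentiable, then $\rr(z)=z+|z|^2w(z)$ is admissible.
It is differentiable only at the origin, and its modulus of continuity can be arbitrarily bad on every open set.

The usual way to make such a function compute something nonlinear is to mollify it and to replace the integral by a Riemann sum \cite{LLPS,Voi}.
The resulting bound on the number of neurons is governed by the modulus of continuity.
This argument therefore gives no rate that is valid for all admissible functions.

The complex case has a further difficulty.
In the example above, $\rr$ is complex differentiable at its only point of differentiability.
Difference quotients then produce only $\CC$-linear maps, so even the real part has to be built from the rough part of $\rr$.

\subsection{Related work}

Kidger and Lyons \cite{KL} proved the universality of deep narrow RVNNs for continuous non-affine activation functions that are continuously differentiable at one point with non-zero derivative.
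Kratsios and Papon \cite[Proposition~53]{KP} gave depth estimates for these networks.
For non-smooth activation functions, their estimates depend on its modulus of continuity.

Rates for ReLU networks are well understood \cite{Y17,PV,YZ,Sie}, and several papers obtain comparable rates for other activation functions.
An early comparison of activation functions is due to DasGupta and Schnitger \cite{DS}.
Yarotsky and Zhevnerchuk \cite[Theorem~5.1]{YZ} assume a non-zero second derivative at some point.
Ohn and Kim \cite{OK}, Zhang, Lu, and Zhao \cite{ZLZ}, and Yang and He \cite{YH} use piecewise or local smoothness, or the behavior at infinity.
Kratsios et al.\ \cite{KBK} compile circuits into networks whose nonlinearity is definable in an o-minimal structure, and hence piecewise smooth.
Some of these works reach faster rates than Theorem~\ref{thm:real}(ii) by choosing the weights discontinuously.
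All of them need more of the activation function than Theorem~\ref{thm:real} does.

For CVNNs, Voigtlaender \cite{Voi} characterized universality at fixed depth.
Caragea et al.\ \cite{CLMPV} proved rates for the modReLU.
Geuchen and Voigtlaender \cite[Theorem~3.2]{GV} showed that $O(\eps^{-2n/s})$ neurons in one hidden layer suffice for integer $s$, if $\rr$ is smooth and non-polyharmonic on an open set.
Together with the register model of \cite{KL,GJM}, this gives the order in Theorem~\ref{thm:main}(ii) for such $\rr$ and $s$.
For the same class of activation functions, Geuchen, Jahn, and Matt \cite[Section~5]{GJM} bound the depth in terms of the modulus of continuity of the target.
They leave depth estimates for more general continuous activation functions open.
Theorem~\ref{thm:main} provides them for the whole class covered by their universality theorem.

\subsection{Contribution}

The proof of Theorem~\ref{thm:main}(i) uses the universal approximation theorem for finitely many functions, each at a fixed accuracy.
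The roughness of $\rr$ thus affects only constants.
All further precision comes from the point of differentiability, which is used twice.
It supplies $\CC$-affine operations, as in \cite{GJM}.
In addition, its Taylor remainder supplies nonlinear blocks with a small \emph{relative} error near the origin (Lemma~\ref{lem:relative}).

Iterating these blocks gives our main tool, Proposition~\ref{prop:zeros}.
A continuous function can be approximated with a fixed small error everywhere, and with error $2^{-k}$ on its zero set, at cost $O(k)$.
Feedback turns this into precision everywhere.
As a consequence, CVNNs with an admissible activation function simulate ReLU networks (Corollary~\ref{cor:simulation}).

A direct simulation would lose logarithmic factors in part (ii).
We avoid them by reading a table with $M$ entries at cost $O(M)$, using imprecise blocks and bounded width (Proposition~\ref{prop:lookup}).
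Table~\ref{tab} compares the upper and lower bounds.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\hline
target & sufficient, every admissible $\rr$ & necessary\\
\hline
ReLU on $[-1,1]$ & $\log^2(1/\eps)$ & $\log(1/\eps)$, some $\rr$\\
ReLU on the disc & $\log^4(1/\eps)$ & $\log(1/\eps)$, some $\rr$\\
$\mathcal F^s(\Omega_n;\CC^m)$, continuous weights & $\eps^{-2n/s}$ & $\eps^{-2n/s}$, every $\rr$\\
\hline
\end{tabular}
\caption{Order of the depth at bounded width.}\label{tab}
\end{table}

Several familiar ideas enter the construction.
Restoring a signal by iteration goes back to von Neumann \cite{vN}, and feeding residuals to an imprecise quantizer is used in \cite{DDGV}.
We also use shifted grids as in \cite{LSYZ}, bit extraction \cite{BMM}, Bennett's uncomputation \cite{Ben}, Gray codes that tolerate undecided bits \cite{FFL}, and a multiscale allocation of precision as in \cite{Sie}.

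We do not bound the size of the weights.
We also do not optimize $W_0$, so our width exceeds the value $2n+2m+5$ of \cite{GJM} by an additive constant.

\subsection{Organization of the paper}

Section~\ref{sec:prelim} fixes notation.
Section~\ref{sec:blocks} passes from networks to register programs and constructs the building blocks.
Theorem~\ref{thm:main}(i) is proved in Section~\ref{sec:main}.
Theorems~\ref{thm:main}(ii) and~\ref{thm:real} are proved in Section~\ref{sec:quant}.
Section~\ref{sec:necessity} contains the lower bounds and shows that the hypothesis on the derivative cannot be omitted.

\section{Preliminaries}\label{sec:prelim}

\subsection{Complex and functional analysis}

Logarithms are to base $2$, and $g^{\circ j}$ is the $j$th iterate of $g$.
We write $\DD_r=\{z\in\CC:|z|\le r\}$ and, for $t\in\RR$ and $z\in\CC$,
\[
t_+=\max\{t,0\},\qquad \cl{t}=t_+-(t-1)_+,\qquad \psi(t)=\cl{2t-\tfrac12},\qquad \relu(z)=(\RE z)_+ .
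\]
Thus $\cl t$ is the point of $[0,1]$ nearest to $t$, and $\psi$ equals $0$ for $t\le\frac14$ and $1$ for $t\ge\frac34$.
The tent map on $[0,1]$ is $\tau(t)=1-|2t-1|$.

If $g$ is real differentiable at $z$, its derivative is $Dg(z)w=\partial g(z)w+\overline\partial g(z)\overline w$, where $\partial$ and $\overline\partial$ are the Wirtinger derivatives.
A $C^1$-function is holomorphic if and only if $\overline\partial g\equiv0$.

Let $\Omega$ be $\Omega_n$ or $[-1,1]^n$.
Write $s=q+\alpha$ with $q\in\NN_0$ and $\alpha\in(0,1]$.
A map belongs to $\mathcal F^s(\Omega;\CC^m)$ or $\mathcal F^s(\Omega;\RR^m)$ if each real component has partial derivatives up to order $q$ bounded by $1$, and those of order $q$ are $\alpha$-H\"older with constant $1$.
We give this set the topology of uniform convergence.
By the Arzel\`a--Ascoli theorem it is compact, and the derivatives up to order $q$ depend continuously on $f\in\mathcal F^s$.

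\subsection{Neural networks}

A CVNN with activation function $\rr$, \emph{width} $W$, and \emph{depth} $L$ is a map
\[
V_L\circ\rr^{\times W}\circ V_{L-1}\circ\dots\circ\rr^{\times W}\circ V_0:\quad\CC^n\to\CC^m ,
\]
where the $V_j$ are $\CC$-affine and $\rr^{\times W}$ applies $\rr$ to each coordinate of $\CC^W$.
Its \emph{weights} are the coefficients of the $V_j$, including the constant terms.
RVNNs are defined in the same way over $\RR$.
We use one result on networks from the literature.

\begin{Thm}[{\cite[Theorem~1.1]{GJM}}]\label{thm:GJM}
If $\rr$ is admissible, then every continuous map $\CC^n\to\CC^m$ is a locally uniform limit of CVNNs with activation function $\rr$ and width $2n+2m+5$.
\end{Thm}

\section{Register model and building blocks}\label{sec:blocks}

\subsection{Register model}

We work in the register model of \cite{KL,GJM}, with the activation function replaced by its Taylor remainder.

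\begin{Def}
A \emph{gate} is a continuous, non-holomorphic function $\theta:\CC\to\CC$ with $\theta(z)=o(|z|)$ as $z\to0$.

A \emph{program} over $\theta$ with $R$ registers is a finite list of instructions acting on $\CC^R$.
An instruction is either a $\CC$-affine map or replaces the content $z$ of one register by $\theta(z)$.
The \emph{cost} is the number of instructions of the second kind.
The input registers are never changed, and all other registers start at $0$.
The output registers are only added to and never read.
The remaining registers are \emph{auxiliary}.
We use the same symbol for a program and for the map it computes.
\end{Def}

\begin{Rem}\label{rem:registers}
Every program constructed below has at most $R_0$ auxiliary registers, where $R_0$ is an absolute constant.
We do not repeat this in each statement.
The registers of a subprogram are reset after each call and reused, and a sum or an iteration of any length needs only its running value.
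Each routine below keeps an absolutely bounded number of values at a time.
It calls only routines constructed before it, so calls are nested to an absolutely bounded depth.
\end{Rem}

\begin{Prop}\label{prop:transfer}
For every admissible $\rr$ there is a gate $\theta$ with the following property.
Every program over $\theta$ with $R$ registers and cost $L\ge1$ can be approximated arbitrarily well, uniformly on any compact set, by CVNNs with activation function $\rr$, width $2R+1$, and depth $2L$.
If the affine instructions depend continuously on a parameter in a compact space, the approximation can be made uniform in the parameter, with weights that depend continuously on it.
\end{Prop}

\begin{proof}
Write $\rr(z_0+z)=\rr(z_0)+az+b\overline z+\Theta(z)$ with $(a,b)\ne(0,0)$ and $\Theta(z)=o(|z|)$.
Put $\Delta_h(z)=(\rr(z_0+hz)-\rr(z_0))/h$.
As $h\downarrow0$, we have, locally uniformly,
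\[
\Delta_h(z)\to az+b\overline z,\qquad \Delta_h(z)-\ii\Delta_h(\ii z)\to2az,\qquad \Delta_h(z)+\ii\Delta_h(\ii z)\to2b\overline z ;
\]
compare \cite[Proposition~3.1]{GJM}.
In the limit, two neurons therefore give $z$ if $a\ne0$ and $\overline z$ if $b\neq0$.
One further neuron, $\rr(z_0+z)$, gives $\Theta(z)$.

We choose $\theta$ so that $\tilde\theta(z_1,\dots,z_R)=(z_1,\dots,z_{R-1},\theta(z_R))$ is a locally uniform limit of networks $\Gamma_j$ of width $2R+1$ and depth $2$.
\begin{itemize}[noitemsep]
\item If $a\ne0$ and $\Theta$ is not holomorphic, take $\theta=\Theta$. The first layer gives $\tilde\theta$ and the second the identity.
\item If $a\ne0$ and $\Theta$ is holomorphic, then $b\ne0$ and $\Theta$ is non-constant, because $\rr$ is admissible. Take $\theta=\overline\Theta$ and let the second layer conjugate the last register.
\item If $a=0$, take $\theta=\overline\Theta$, which is not holomorphic because $\rr$ is not antiholomorphic. The first layer gives $(\overline{z_1},\dots,\overline{z_{R-1}},\Theta(z_R))$ and the second conjugates all registers.
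\end{itemize}

Now replace each $\theta$-instruction by $\Gamma_j$, after a permutation of the registers, and merge adjacent affine maps.
The resulting weights depend continuously on the affine instructions.
The register contents of the program stay in one compact set for all inputs and parameters considered.
Induction over the instructions thus gives uniform convergence as $j\to\infty$.
\end{proof}

The limit is taken after the program has been fixed.
Hence programs may rely on exact cancellations, however sensitive they are to perturbations.
From now on we fix a gate $\theta$.
All bounds on costs may depend on it.

\subsection{Building blocks}

The first two lemmas give no bound on the cost.
We apply them only with data that do not depend on the final accuracy.

\begin{Lem}\label{lem:coarse}
Let $K\subseteq\CC^p$ be compact with $p\le3$, let $F\in C(K;\CC)$, and let $\delta>0$.
There is a program $g$ with $|g-F|\le\delta$ on $K$.
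\end{Lem}

\begin{proof}
The function $z+\theta(z)$ is not holomorphic, and its derivative at $0$ is the identity.
So it is neither antiholomorphic nor $\RR$-affine, and it is admissible.
Extend $F$ continuously to $\CC^p$ and apply Theorem~\ref{thm:GJM}.
The resulting network has width at most $13$, and is therefore a program with at most $14$ auxiliary registers.
\end{proof}

In the next lemma the error vanishes at the origin.
To achieve this, we apply $\theta$ only to quantities that vanish there.

\begin{Lem}\label{lem:relative}
Let $\mu\in C([0,2];\RR)$ and $\delta>0$. There is a program $g$ with
\[
\bigl|g(z,w)-\mu(|z|)\,w\bigr|\le\delta\,(|z|+|w|)\qquad\text{for all }z,w\in\DD_2 .
\]
\end{Lem}

\begin{proof}
Call a continuous family $(M(z))_{z\in\CC}$ of $\RR$-linear maps of $\CC$ \emph{attainable} if, for all $r,\delta>0$, some program satisfies $|g(z,w)-M(z)w|\le\delta(|z|+|w|)$ on $\DD_r^2$.
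Multiplication by a complex constant is attainable.
Attainability is preserved by sums and by the substitution $z\mapsto az$ with $a\in\CC$.
It is also preserved by composition.
Indeed, $|g_2(z,w)|\le C(|z|+|w|)$ on $\DD_r^2$, and if $g_1$ is chosen for a large enough disc, then
\[
|g_1(z,g_2(z,w))-M_1(z)M_2(z)w|\le\delta\bigl(|z|+|g_2(z,w)|\bigr)+\delta\,\|M_1(z)\|\,(|z|+|w|).
\]

\emph{Step 1: smoothing by dilations.}
Let $\varphi\ge0$ be smooth, of integral $1$, and supported in $\{|a-1|\le\frac12\}$.
Put $\vartheta(z)=\int_\CC\theta(az)\varphi(a)\dd a$, where $\mathrm da$ is area measure.
As $\varphi$ concentrates at $1$, $\vartheta$ tends to $\theta$ locally uniformly.
We may therefore fix $\varphi$ such that $\vartheta$ is not holomorphic.
For $z\ne0$,
\[
\vartheta(z)=\int_\CC\theta(u)\,|z|^{-2}\varphi(u/z)\dd u ,
\]
so $\vartheta$ is smooth off the origin.
The $z$-gradient of the kernel is $O(|z|^{-3})$ and vanishes for $|u|>2|z|$.
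Hence $\|D\vartheta(z)\|\le C|z|^{-1}\max_{|u|\le2|z|}|\theta(u)|\to0$ as $z\to0$.
Since also $\vartheta(z)=o(|z|)$, we get $\vartheta\in C^1(\CC;\CC)$ and $D\vartheta(0)=0$.

\emph{Step 2: $D\vartheta$ is attainable.}
Given $r$ and $\delta$, choose $h\in(0,1)$ such that
\[
\bigl|h^{-1}(\vartheta(z+hw)-\vartheta(z))-D\vartheta(z)w\bigr|\le\tfrac\delta2|w|\qquad\text{on }\DD_r^2 .
\]
The function $(a,z)\mapsto\theta(az)/|z|$, extended by $0$ at $z=0$, is continuous.
So some Riemann sum $\vartheta^*(z)=\sum_jc_j\theta(a_jz)$ satisfies $|\vartheta^*(z)-\vartheta(z)|\le\frac14\delta h|z|$ on $\DD_{2r}$.
The program $h^{-1}(\vartheta^*(z+hw)-\vartheta^*(z))$ has the required accuracy.

\emph{Step 3: radial multipliers.}
Let $\nu=\overline\partial\vartheta$.
We have $2\nu(z)\overline w=D\vartheta(z)w+\ii D\vartheta(z)(\ii w)$, so $w\mapsto\nu(z)\overline w$ is attainable.
Composing this map with itself shows that multiplication by $\kappa(z)=|\nu(z)|^2$ is attainable.
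The same then holds for every polynomial in finitely many of the functions $\kappa(az)$, $a\in\CC$.
The monomials are formed one factor at a time and added up, so the number of registers does not depend on the polynomial.

It remains to approximate $\mu(|z|)$ uniformly on $\DD_2$ by such polynomials.
Let $\kappa_0(t)$ be the mean of $\kappa$ over the circle $|z|=t$.
Then $\kappa_0$ is continuous, $\kappa_0(0)=0$, and $\kappa_0\not\equiv0$.
For $a>0$, the function $\kappa_0(a|z|)$ is a uniform limit on $\DD_2$ of averages of functions $\kappa(a\zeta z)$ with $|\zeta|=1$.
The functions $\kappa_0(a\,\cdot)$ separate the points of $[0,2]$.
Indeed, suppose $\kappa_0(at_1)=\kappa_0(at_2)$ for all $a>0$, where $t_1<t_2$.
Then $\kappa_0(t)=\kappa_0((t_1/t_2)^jt)\to0$ for every $t$, a contradiction.
The Stone--Weierstrass theorem finishes the proof.
\end{proof}

Iterating such a block drives small signals to zero exponentially fast and keeps large ones near the unit circle.
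The phase of a large signal drifts in an uncontrolled way.
In the following proof we measure this phase and compensate for it.

\begin{Prop}\label{prop:zeros}
Let $K\subseteq\CC^p$ be compact with $p\le2$, let $F\in C(K;\CC)$, and let $\delta>0$.
There is a constant $C$ such that, for every $k\in\NN$, some program $g$ of cost at most $Ck$ satisfies
\[
|g-F|\le\delta\ \text{ on }K\qquad\text{and}\qquad |g|\le2^{-k}\ \text{ on }F^{-1}(0).
\]
\end{Prop}

\begin{proof}
By scaling we may assume $|F|\le1$.
Fix an integer $N\ge10$, to be chosen in terms of $\delta$, and put $\gamma=1/N$ and $j=k+N$.
Apply Lemma~\ref{lem:relative} with $\mu(t)=\psi(t)/t$ and $w=z$, and again with $\mu(t)=t$.
This gives programs $S$ and $P$ such that, for arguments in $\DD_2$,
\[
\bigl||S(z)|-\psi(|z|)\bigr|\le\tfrac\gamma2|z|,\qquad \bigl|P(b,t)-|b|\,t\bigr|\le\gamma(|b|+|t|).
\]
Thus $S$ maps $\DD_2$ into $\DD_{1+\gamma}$.
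Moreover, $|S(z)|\le|z|/2$ if $|z|\le\frac14$, and $|S(z)|\ge1-\gamma$ if $\frac34\le|z|\le2$.

Let $\beta$ be a continuous $[0,1]$-valued function on a compact set in at most three complex variables.
Approximate $\beta$ to accuracy $\frac14$ by Lemma~\ref{lem:coarse}, and apply $S^{\circ j}$ to the result.
This is a program $Z_\beta$ of cost $O(j)$ with
\begin{equation}\label{eq:Z}
|Z_\beta|\le1+\gamma,\qquad |Z_\beta|\le2^{-j}\text{ where }\beta=0,\qquad |Z_\beta|\ge1-\gamma\text{ where }\beta=1 .
\end{equation}
For $\zeta\in\{\pm1,\pm\ii\}$, $0\le l<N$, and $(x,t)\in K\times\DD_2$, define
\[
\alpha(x)=\cl{N|F(x)|},\qquad \beta_{\zeta,l}(x,t)=\cl{N\RE(\overline\zeta F(x)\overline t)-l}.
\]
The program $g$ computes $t=Z_\alpha(x)$ and then, one term after another,
\[
g(x)=\gamma\sum_{\zeta}\sum_{l=0}^{N-1}\zeta\,P(b_{\zeta,l},t),\qquad b_{\zeta,l}=Z_{\beta_{\zeta,l}}(x,t).
\]
For fixed $N$ its cost is $O(k)$.

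If $F(x)=0$, then $t$ and all $b_{\zeta,l}$ have modulus at most $2^{-j}$.
Hence $|g(x)|\le8\cdot2^{-j}\le2^{-k}$.

For general $x$, put $y_\zeta=\RE(\overline\zeta F(x)\overline t)$, so that $y_\zeta\le1+\gamma$.
For each $\zeta$, at most one of the numbers $\beta_{\zeta,l}(x,t)$ differs from $0$ and $1$, and $\gamma\sum_l\beta_{\zeta,l}(x,t)=\cl{y_\zeta}$.
By \eqref{eq:Z} and $2^{-j}\le\gamma$, we get $\gamma\sum_l|b_{\zeta,l}|=(y_\zeta)_++O(\gamma)$.
Since $\sum_\zeta\zeta\,(y_\zeta)_+=F(x)\overline t$, it follows that
\[
g(x)=F(x)|t|^2+O(\gamma).
\]
Either $|F(x)|<\gamma$ or $\bigl||t|-1\bigr|\le\gamma$, so $g(x)=F(x)+O(\gamma)$.
The constants in these error terms are absolute, and it suffices to take $N$ large.
\end{proof}

\section{Proof of the main result}\label{sec:main}

We first treat inputs on or near the real line.
We then use the resulting tools to compute the real part of an arbitrary input.

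\subsection{The case of nearly real inputs}

The first tool is an amplifier that saturates.

\begin{Lem}\label{lem:amp}
For $k\in\NN$ there is a program $\Amp_k$ of cost $O(k^2)$ that maps $\DD_2$ into itself and has the following properties for $u\in\DD_2$.
\begin{enumerate}
\item If $|2^ku|\le\frac12$, then $|\Amp_k(u)-2^ku|\le2^{-k}/100$.
\item If $\pm\RE u\ge\max\{2^{-k},|\IM u|\}$, then $\pm\RE\Amp_k(u)\ge\frac12$.
\end{enumerate}
\end{Lem}

\begin{proof}
Let $\Pi$ be the nearest-point projection onto the square $\Omega_1$, and let $F(s)=2s-\Pi(2s)$ on $\DD_2$.
Proposition~\ref{prop:zeros} gives a program $g$ of cost $O(k)$ with $|g-F|\le\frac1{10}$, and with $|g(s)|\le4^{-k}/100$ whenever $2s\in\Omega_1$.
Put
\[
s_0=u,\qquad s_{j+1}=2s_j-g(s_j),\qquad \Amp_k(u)=s_k .
\]
Then $|s_{j+1}-\Pi(2s_j)|\le\frac1{10}$, so all $s_j$ lie in $\DD_2$.

Let $j$ be the first index below $k$ with $2s_j\notin\Omega_1$, and let $j=k$ if there is none.
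Then
\[
|s_j-2^ju|\le2^j4^{-k}/100\le2^{-k}/100 .
\]
Under the hypothesis of (i), this forces $j=k$, which proves (i).

For (ii), consider the upper sign; the other case is symmetric.
If $j=k$, then $\RE s_k\ge0.99$.
Otherwise the real or the imaginary part of $s_j$ exceeds $\frac12$ in modulus.
This gives $2^j\RE u\ge0.49$, and so $\RE s_j\ge0.48$.
Finally, $\RE s_l\ge0.48$ implies $\RE s_{l+1}\ge0.86$.
\end{proof}

The second tool is a precise switch controlled by an imprecise signal.

\begin{Lem}\label{lem:switch}
For $k\in\NN$ there is a program $\Sw_k$ of cost $O(k^2)$ such that, for $\beta\in\DD_2$ and $u\in\DD_1$,
\begin{enumerate}
\item $|\Sw_k(\beta,u)|\le2^{-k}$ if $\RE\beta\le-\frac12$;
\item $|\Sw_k(\beta,u)-u|\le2^{-k}$ if $\RE\beta\ge\frac12$;
\item $|\Sw_k(\beta,u)|\le18|u|+2^{-k}$ in all cases.
\end{enumerate}
\end{Lem}

\begin{proof}
On $\DD_2\times\DD_1$, define
\[
F_1(\beta,r)=\cl{\tfrac12+\RE\beta}\,\cl{8|r|-1}\,r,\qquad F_0(\beta,r)=\cl{\tfrac12-\RE\beta}\,\cl{8|r|-1}\,r .
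\]
Then $|r-F_0-F_1|\le\frac14$.
Put $N=k+7$ and $\eta=2^{-N}$.
By Proposition~\ref{prop:zeros}, there are programs $g_0,g_1$ of cost $O(k)$ with $|g_i-F_i|\le\frac18$, and with $|g_i|\le\eta$ where $F_i=0$.
Set
\[
r_0=u,\qquad r_{j+1}=2\bigl(r_j-g_0(\beta,r_j)-g_1(\beta,r_j)\bigr),\qquad p_i=\sum_{j=0}^{N-1}2^{-j}g_i(\beta,r_j),
\]
and let $\Sw_k(\beta,u)=p_1$.
By induction $|r_j|\le1$, and we have the exact identity $u=p_0+p_1+2^{-N}r_N$.

In case (i), $F_1(\beta,\cdot)=0$, so $|p_1|\le2\eta$.
In case (ii), $F_0(\beta,\cdot)=0$, so $|p_1-u|\le3\eta$.

For (iii), let $j<N$ be the first index with $|r_j|>\frac18$.
If there is none, then $|p_1|\le2\eta$.
Before step $j$, all values of $g_0$ and $g_1$ have modulus at most $\eta$.
Hence $2^{-j}/8\le|2^{-j}r_j|\le|u|+4\eta$, and
\[
|p_1|\le2\eta+\tfrac98\cdot2^{1-j}\le18|u|+74\eta .\qedhere
\]
\end{proof}

\begin{Prop}\label{prop:rec}
The program $\Rec_k(u)=\Sw_k(\Amp_k(u),u)$ has cost $O(k^2)$ and satisfies
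\[
|\Rec_k(u)-\relu(u)|\le40\,(|\IM u|+2^{-k})\qquad\text{for all }u\in\DD_1 .
\]
\end{Prop}

\begin{proof}
If $|\RE u|\ge\max\{2^{-k},|\IM u|\}$, then Lemma~\ref{lem:amp}(ii) and Lemma~\ref{lem:switch}(i),(ii) bound the error by $|\IM u|+2^{-k}$.
Otherwise $|u|\le2(|\IM u|+2^{-k})$, and Lemma~\ref{lem:switch}(iii) bounds the error by $19|u|+2^{-k}$.
\end{proof}

\subsection{The case of complex inputs}

To improve an approximation of $\RE z$, we must measure a tiny imaginary part next to a large real part.
We remove the real part by subtracting its binary digits.

\begin{Lem}\label{lem:meter}
Let $k\ge12$ and $h=2^{-k}$. There is a program $M_k$ of cost $O(k^3)$ with
\[
|M_k(X)-\IM X|\le h/4\qquad\text{whenever }|\RE X|\le\tfrac14\text{ and }|\IM X|\le h .
\]
\end{Lem}

\begin{proof}
For $u\in\DD_{32}$, put $\St(u)=\Sw_{k+7}(\Amp_{k+4}(u/16),1)$.
We always have $|\St(u)|\le19$.
If $|\RE u|\ge\max\{h,|\IM u|\}$, then $\St(u)$ is within $h/100$ of $1$ or of $0$, according to whether $\RE u$ is positive or negative.
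By Lemma~\ref{lem:coarse}, fix a program $G$ that approximates $V\mapsto\max\{-1,\min\{1,256\IM V\}\}$ on $\DD_2$ to accuracy $\frac1{100}$.

Let $p=k-6$ and $H=2^{-p}=64h$.
For each $l\in\{0,\dots,15\}$, compute
\[
U_0=X+\tfrac12+4hl,\qquad U_j=U_{j-1}-2^{-j}\St(U_{j-1}-2^{-j})\quad(1\le j\le p),
\]
and then $V=\Amp_{p+2}(U_p/16)$ and $y_l=G(V)$.
The output is $M_k(X)=\frac h{16}\sum_ly_l$, and the cost is $O(k^3)$.
By induction $|U_j|\le20$, so every subprogram is used within its domain.
In particular, $|y_l-\IM X/h|\le2.01$ for all $l$.

Put $\xi=\RE U_0\in[0,1)$.
Call $l$ \emph{good} if $\dist(\xi,H\ZZ)\ge2h$.
The shifts $4hl$ are equally spaced modulo $H$, so at most one $l$ is not good.
Let $l$ be good and put $\xi_j=2^{-j}\lfloor2^j\xi\rfloor$.
We claim that
\[
|U_j-(U_0-\xi_j)|\le(1-2^{-j})\,h/100\qquad\text{for }0\le j\le p .
\]
This holds for $j=0$.
Suppose it holds for $j-1$.
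Since $\xi_{j-1}+2^{-j}\in H\ZZ$, the number $u=U_{j-1}-2^{-j}$ satisfies $|\RE u|\ge1.99h$ and $|\IM u|\le1.01h$.
Its real part has the sign of $\xi-\xi_{j-1}-2^{-j}$.
So $\St(u)$ is within $h/100$ of the $j$th binary digit of $\xi$, and the claim follows.

For good $l$ we thus have $|U_p|\le2H$ and $|\IM U_p-\IM X|\le h/100$.
Lemma~\ref{lem:amp}(i) gives $|V-U_p/(4H)|\le H/400$.
As $4H=256h$ and $H\le\frac1{64}$, this yields $|256V-U_p/h|\le\frac1{100}$.
Hence $|y_l-\IM X/h|\le0.03$.
Averaging over $l$ bounds the error by $(0.03+2.01/16)\,h<h/4$.
\end{proof}

\begin{Prop}\label{prop:relu}
For $k\in\NN$, each of the functions $\RE$ and $\relu$ is approximated on $\DD_1$ to accuracy $2^{-k}$ by a program of cost $O(k^4)$.
\end{Prop}

\begin{proof}
Let $|z|\le\frac18$.
Lemma~\ref{lem:coarse} gives $X_{12}$ with $|X_{12}-\RE z|\le2^{-12}$.
Suppose that $E=X_j-\RE z$ satisfies $|E|\le2^{-j}$, where $j\ge12$.
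The number
\[
Y_j=\ii(X_j-z)=\IM z+\ii E
\]
is obtained by a $\CC$-affine instruction.
We have $\IM Y_j=\RE E$ and $\IM X_j=\IM E$.
The real parts of $X_j$ and $Y_j$ have modulus at most $\frac14$.
By Lemma~\ref{lem:meter},
\[
X_{j+1}=X_j-M_j(Y_j)-\ii M_j(X_j)
\]
satisfies $|X_{j+1}-\RE z|\le2^{-j-1}$.
Computing $X_j$ therefore costs $O(j^4)$.
By Proposition~\ref{prop:rec}, $|\Rec_j(X_j)-\relu(z)|\le81\cdot2^{-j}$.
Take $j=k+12$, and rescale the input by $\frac18$ and the output by $8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Apply Proposition~\ref{prop:transfer} to the programs of Propositions~\ref{prop:relu} and~\ref{prop:rec}, with $k=\lceil\log(1/\eps)\rceil+7$.
By Remark~\ref{rem:registers}, we may take $W_0=2R_0+5$.
\end{proof}

\begin{Cor}\label{cor:simulation}
Let $\rr$ be admissible and $\eps\in(0,\frac12)$.
Let $\Psi:\RR^{2n}\to\RR^{2m}$ be a real ReLU network of width $N\ge2n$ and depth $D$, with weights bounded by $B\ge1$.
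Put $\Lambda=D\log(2NB)+\log(1/\eps)$.
There is a CVNN with activation function $\rr$, width $W_0N$, and depth at most $C(\rr)\Lambda^4$ that approximates each complex coordinate of $\Psi$ on $\Omega_n$ to accuracy $\eps$.
\end{Cor}

\begin{proof}
Put $A=100NB$ and $\eta=\eps A^{-D}$.
On $\Omega_n$, the input of every neuron of $\Psi$ is bounded by $A^D$.
A neuron of the first layer computes $\relu$ of a $\CC$-affine form whose modulus is at most $A$.
By Theorem~\ref{thm:main}(i) and scaling, we obtain it to accuracy $\eta$ with depth $O(\Lambda^4)$.

For the other layers, Propositions~\ref{prop:rec} and~\ref{prop:transfer} give, after scaling, a network $\Gamma$ of width $W_0$ and depth $O(\Lambda^2)$ with
\[
|\Gamma(u)-t_+|\le41|u-t|+\eta\qquad\text{for }t\in[-A^D,A^D]\text{ and }|u-t|\le1 .
\]
Replace each remaining neuron by $\Gamma$.
The largest error $e_j$ in layer $j$ satisfies $e_1\le\eta$ and $e_{j+1}\le41NBe_j+\eta$.
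Hence $e_j\le A^{j-1}\eta$, and the output error is at most $2NBe_D\le\eps$.
The depth is $O(\Lambda^4+D\Lambda^2)=O(\Lambda^4)$.
\end{proof}

In particular, suppose that $D$ is polylogarithmic and that $N$ and $B$ are polynomial in $1/\eps$, as in many ReLU constructions \cite{Y17,PV}.
Then the simulating network has proportional width and polylogarithmic depth.

\section{Quantitative bounds in terms of the depth}\label{sec:quant}

The approximation of a smooth function consists of a small amount of arithmetic and a large amount of stored data.
We do the arithmetic precisely with Proposition~\ref{prop:relu}, and we read the data with imprecise blocks.

\subsection{Arithmetic and tables}

A \emph{scheme of size $T$} is a list of at most $T$ assignments to an absolutely bounded number of real variables.
Each assignment has one of the forms
\[
x\leftarrow\lambda y+\lambda'y'+\lambda'',\qquad x\leftarrow y_+,\qquad x\leftarrow yy',\qquad x\leftarrow\RE z_i,\qquad x\leftarrow\IM z_i ,
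\]
where $y,y'$ are variables and the $z_i$ are complex inputs.
We require that the real constants, the inputs considered, and all resulting values be bounded by $2^T$.

\begin{Lem}\label{lem:arith}
For every scheme of size $T$ there is a program of cost $O(T^{C_0})$ whose registers follow the variables with error at most $2^{-T}$.
The exponent $C_0$ is absolute.
\end{Lem}

\begin{proof}
Put $\eta=2^{-T(T+4)}$.
Suppose we can compute $\RE z$, $\relu(z)$, and $\RE z\cdot\RE w$ to accuracy $\eta$ for $z,w\in\DD_{2^{T+1}}$.
Then one assignment increases an error $e\le1$ to at most $2^{T+2}e+\eta$, and all errors stay below $2^{-T}$.

The first two functions are given by Proposition~\ref{prop:relu} and scaling.
By polarization and scaling, the third reduces to squaring $t=|\RE z|\in[0,1]$ to accuracy $2^{-O(T^2)}$.
We use Yarotsky's formula \cite[Proposition~2]{Y17},
\[
\Bigl|t^2-t+\sum_{j=1}^N4^{-j}\tau^{\circ j}(t)\Bigr|\le4^{-N},
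\]
with $N=O(T^2)$.
The map $\tau$ extends to the $2$-Lipschitz function $2\relu(z)-4\relu(z-\frac12)$.
Computing $t$, and this function on $\DD_2$, to accuracy $4^{-N}$ gives $\tau^{\circ j}(t)$ to accuracy $2^{j+1}4^{-N}$.
The total error is $O(4^{-N})$, and the cost is polynomial in $T$.
\end{proof}

A \emph{table with $\ell$ address bits} is a family $c=(c_J)_{J\in\{0,1\}^\ell}$ of numbers in $[0,1]$.
We encode the address $J$ by $r(J)=\sum_{j=1}^\ell2J_j3^{-j}\in[0,1]$.
A number $z\in\DD_2$ \emph{represents} the bit $e\in\{0,1\}$ if $\psi(\RE z)=e$.

\begin{Prop}\label{prop:lookup}
For every table $c$ with $\ell$ address bits there is a program $\Look_c$ of cost $O(2^\ell)$ that maps $\DD_2$ into itself, such that $\Look_c(z)$ represents $c_J$ whenever $|z-r(J)|\le3^{-\ell}/10$ and $c_J\in\{0,1\}$.
The program depends on $c$ only in that the entries occur as constant terms of affine instructions.
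\end{Prop}

\begin{proof}
\emph{Reading an address bit.}
The map $S(t)=3t-2\cl{3t-1}$ is a $3$-Lipschitz self-map of $[0,1]$.
It sends $r(J_1,J_2,\dots)$ to $r(J_2,\dots)$.
So the function
\[
z\mapsto\cl{3S^{\circ(j-1)}(\cl{\RE z})-1}
\]
is $3^j$-Lipschitz, takes values in $[0,1]$, and equals $J_j$ at $r(J)$.
By Lemma~\ref{lem:arith}, a program $E_{j,1}$ of cost $O(j^{C_0})$ approximates it on $\DD_2$ to accuracy $\frac1{10}$.
This cost does not depend on $\ell$.
Put $E_{j,0}=1-E_{j,1}$.
If $|z-r(J)|\le3^{-\ell}/10$, then $E_{j,e}(z)$ represents $1$ if $J_j=e$, and $0$ otherwise.

\emph{A reversible step.}
By Lemma~\ref{lem:coarse}, fix a program $G$ that approximates $\psi(\RE a)\psi(\RE b)$ on $\DD_2^2$ to accuracy $\frac1{10}$.
For fixed $z\in\DD_2$, consider the H\'enon-type maps
\[
H_{j,e}(a,b)=\bigl(G(a,E_{j,e}(z))+\tfrac b{20},\ a\bigr),\qquad H_{j,e}^{-1}(a,b)=\bigl(b,\ 20\,(a-G(b,E_{j,e}(z)))\bigr).
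\]
They are exact inverses of each other, whatever the errors of $G$ and $E_{j,e}$ are.
Each has cost $O(j^{C_0})$, and $H_{j,e}$ maps $\DD_2^2$ into itself.
If $b\in\DD_2$ and both $a$ and $E_{j,e}(z)$ represent bits, then the first coordinate of $H_{j,e}(a,b)$ is within $\frac15$ of their product, and so represents it.

\emph{The scan.}
Start three registers at $(a,b,y)=(1,0,0)$.
Traverse the binary tree of addresses depth first, branching on the $\ell$th bit at the root and on the first bit just above the leaves.
On descending along an edge that sets bit $j$ to $e$, apply $H_{j,e}$ to $(a,b)$.
On returning along it, apply $H_{j,e}^{-1}$.
At the leaf $I$, perform
\[
y\leftarrow1-G\bigl(1-y,\ 1-G(a,c_I)\bigr).
\]
The traversal is a fixed list of instructions, and it uses the same three registers throughout.
The output is $y$.

At the leaf $I$ we have $(a,b)=H_{1,I_1}\circ\dots\circ H_{\ell,I_\ell}(1,0)\in\DD_2^2$.
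Hence $y$ always stays within $\frac1{10}$ of $[0,1]$.
Now let $|z-r(J)|\le3^{-\ell}/10$ and $c_J\in\{0,1\}$.
Then $a$ represents $1$ at the leaf $J$, and $0$ at every other leaf.
Thus $G(a,c_I)$ represents $c_J$ for $I=J$.
It represents $0$ for $I\ne J$, even if $c_I$ is not a bit.
The update of $y$ is a logical OR, so the output represents $c_J$.

There are $2^{\ell-j+1}$ edges that set bit $j$.
The cost is therefore $O(\sum_j2^{\ell-j}j^{C_0})=O(2^\ell)$.
\end{proof}

We now allow schemes to contain \emph{queries} $x\leftarrow c[y]$, where $c$ is a table and $y$ must lie in $[0,1]$.
The result must be $c_J$ if $y=r(J)$ and $c_J\in\{0,1\}$.
In all other cases it may be any number in $[0,1]$.
One input can thus have many \emph{runs}, and we require the bound $2^T$ for all of them.

\begin{Lem}\label{lem:query}
Consider a scheme of size $T$ whose $i$th query goes to a table with $\ell_i$ address bits, where $2\ell_i+4\le T$.
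There is a program of cost $O(T^{C_0}+\sum_i2^{\ell_i})$ that follows, for each input, some run with error at most $2^{-T}$.
Its affine instructions depend continuously on the entries of the tables.
\end{Lem}

\begin{proof}
Proceed as in Lemma~\ref{lem:arith}, and construct the run step by step.
At a query, the register holds a number $z$ with $|z-y|\le2^{-T}\le3^{-\ell_i}/10$.
By Proposition~\ref{prop:lookup}, $\psi(\RE\Look_c(z))$ is a permitted result.
Continue the run with this value.
The program obtains it to accuracy $\eta$ from $\Look_c(z)$ by two applications of Proposition~\ref{prop:relu}.
\end{proof}

Binary digits do not depend continuously on the number they encode.
We use a continuous Gray code instead, in which undecided digits do no harm.

\begin{Lem}\label{lem:gray}
Let $b\in\NN$ and $t\in[0,1]$, and put $c_j(t)=\cl{2^b(\tau^{\circ(j-1)}(t)-\frac12)}$ for $1\le j\le b$.
Let $\gamma_j\in[0,1]$ be such that $\gamma_j=c_j(t)$ whenever $c_j(t)\in\{0,1\}$.
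Define $u_b=0$ and $u_{j-1}=u_j/2+\gamma_j(1-u_j)$.
Then $|u_0-t|\le5\cdot2^{-b}$.
\end{Lem}

\begin{proof}
For $\gamma\in[0,1]$, the map $h_\gamma(u)=u/2+\gamma(1-u)$ is a $\frac12$-Lipschitz self-map of $[0,1]$.
The maps $h_0$ and $h_1$ are the two inverse branches of $\tau$.
Put $t_j=\tau^{\circ j}(t)$.
If $c_j(t)\in\{0,1\}$, then $t_{j-1}=h_{\gamma_j}(t_j)$.
Otherwise $t_{j-1}=h_1(t_j)$ and $1-t_j<2^{1-b}$, so $|h_{\gamma_j}(t_j)-t_{j-1}|\le2^{1-b}$.
In both cases $|u_{j-1}-t_{j-1}|\le\frac12|u_j-t_j|+2^{1-b}$, which gives the claim.
\end{proof}

\subsection{Approximation of smooth functions}

\begin{Prop}\label{prop:smooth}
Let $\Omega$ be $\Omega_n$ or $[-1,1]^n$, let $d$ be its real dimension, and let $\eps\in(0,\frac12)$.
There is a program of cost at most $C(\theta,d,m,s)\,\eps^{-d/s}$, with affine instructions depending continuously on $f\in\mathcal F^s(\Omega;\CC^m)$, that approximates $f$ on $\Omega$ to accuracy $\eps$.
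\end{Prop}

\begin{proof}
We treat the real components one after another and add each result, multiplied by $1$ or $\ii$, to its output register.
So let $f$ be real-valued.
After an affine change of variables, its argument is $x\in[0,1]^d$.
Constants may depend on $\theta$, $d$, and $s$.
For $K\in\NN$, we achieve error $O(2^{-Ks})$ at cost $O(2^{Kd})$, which proves the claim.

\emph{Step 1: a multiscale expansion.}
Put $\chi(t)=\cl{\frac32-2|t|}$.
The functions
\[
\chi_v(x)=\prod_{i=1}^d\chi(2^Kx_i-v_i),\qquad v\in\{0,\dots,2^K\}^d,
\]
form a partition of unity on $[0,1]^d$.
Fix $v$.
For $0\le k\le K$, let $v^k=\lfloor2^{k-K}v\rfloor$, and let $P_k$ be the Taylor polynomial of $f$ of degree $q$ at $2^{-k}v^k$.
Put $P_{-1}=0$.
Expanding each difference $P_k-P_{k-1}$ around $2^{-k}v^k$ gives
\begin{equation}\label{eq:multi}
P_K(x)=\sum_{k=0}^K2^{-ks}\sum_{|\nu|\le q}a_{k,\nu}(v^k)\,(2^kx-v^k)^\nu,
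\qquad
a_{k,\nu}(v^k)=\frac{2^{k(s-|\nu|)}}{\nu!}\,D^\nu(f-P_{k-1})(2^{-k}v^k).
\end{equation}
These coefficients depend on $v$ only through $v^k$, and they depend continuously on $f$.
By Taylor's theorem, they are bounded by a constant $A$.
Where $\chi_v(x)>0$, we have $|2^kx_i-v_i^k|\le2$ and $|f(x)-P_K(x)|=O(2^{-Ks})$.

\emph{Step 2: the tables.}
Put $b_k=\lceil s+1\rceil(K-k)+1$.
Encode $(a_{k,\nu}(v^k)+A)/(2A)$ by the $b_k$ numbers of Lemma~\ref{lem:gray}.
For each $k$, $\nu$, and $j\le b_k$, store the $j$th of these numbers in a table addressed by the $(k+1)d$ binary digits of $v^k$.
Unused addresses get the entry $0$.
All entries depend continuously on $f$.
Given the correct address, $b_k$ queries recover $a_{k,\nu}(v^k)$ with error $O(2^{-b_k})$ in every run.
Where $\chi_v>0$, the resulting error in \eqref{eq:multi} is
\[
O\Bigl(\sum_{k=0}^K2^{-ks-b_k}\Bigr)=O(2^{-Ks}).
\]

\emph{Step 3: finding the address.}
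For $\pi\in\{0,1\}^d$, let $\chi^\pi$ be the sum of the $\chi_v$ with $v\equiv\pi\pmod2$.
The summands have disjoint supports.
Since $\tau^{\circ K}(t)=\dist(2^Kt,2\ZZ)$, the function $\chi^\pi$ is a product of $d$ factors.
The $i$th factor is $\chi(\tau^{\circ K}(x_i))$ if $\pi_i=0$, and $1-\chi(\tau^{\circ K}(x_i))$ if $\pi_i=1$.

Given $\pi$ and $i$, start with $u=(2^Kx_i-\pi_i+1)/2$ and perform, for $j=K-1,\dots,0$,
\[
\beta_j=\cl{8(u-2^j)},\qquad u\leftarrow u-2^j\beta_j .
\]
Suppose that $\chi_v(x)>0$ and $v\equiv\pi$.
Then the initial value of $u$ lies in $(v_i-\pi_i)/2+(\frac18,\frac78)$, so $\beta_{K-1},\dots,\beta_0,\pi_i$ are the binary digits of $v_i$.
Both $v^k$ and its address code are affine functions of these digits.
If instead $\chi^\pi(x)=0$, the same formulas still give $\beta_j\in[0,1]$, and hence address codes in $[0,1]$.

\emph{Step 4: the scheme.}
For each $\pi$, evaluate \eqref{eq:multi} with the digits of Step~3 and the decoded coefficients of Step~2.
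Multiply the result by $\chi^\pi(x)$, and sum over $\pi$.
Terms with $\chi^\pi(x)=0$ vanish, and all other terms use correct addresses.
So every run returns $f(x)+O(2^{-Ks})$.

We recompute a digit whenever it is needed, and we keep one running value for each sum, product, or recursion.
The number of variables is then absolutely bounded.
The number of assignments is polynomial in $K$, and all constants and values are bounded by $2^{O(K)}$.
Thus Lemma~\ref{lem:query} applies with some $T$ that is polynomial in $K$ and exceeds both $Ks$ and $2(K+1)d+4$.
Each table is queried $2^d$ times, so the cost is
\[
O\Bigl(T^{C_0}+\sum_{k=0}^Kb_k\,2^{(k+1)d}\Bigr)=O(2^{Kd}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Use Proposition~\ref{prop:smooth} with $d=2n$ and accuracy $\eps/2$.
The program has at most $n+m+R_0$ registers.
Apply Proposition~\ref{prop:transfer} with the compact parameter space $\mathcal F^s(\Omega_n;\CC^m)$.
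\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
Let $\sigma'(t_0)\ne0$, and put
\[
\theta(z)=\sigma(t_0+\RE z)-\sigma(t_0)-\sigma'(t_0)\RE z .
\]
This function is $o(|z|)$, real-valued, and non-constant, so it is a gate.
Take the programs of Propositions~\ref{prop:rec} and~\ref{prop:smooth} for real inputs, and split every register into its real and imaginary part.
The imaginary parts of the inputs vanish, and those of the outputs are never read, so we delete both.
At most $n+m+2R_0$ real registers remain.

Each $\theta$-instruction is a locally uniform limit of shallow networks with activation function $\sigma$.
One neuron $(\sigma(t_0+ht)-\sigma(t_0))/(h\sigma'(t_0))$ carries each register, and one further neuron gives $\theta$.
We conclude as in the last paragraph of the proof of Proposition~\ref{prop:transfer}.
\end{proof}

For comparison with \cite{GJM}, we state the result in terms of the modulus of continuity $\omega(f,\delta)=\sup\{\|f(z)-f(z')\|:\|z-z'\|\le\delta\}$.

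\begin{Cor}
Let $\rr$ be admissible, $f\in C(\Omega_n;\CC^m)$, and $\delta\in(0,\frac12)$.
There is a CVNN with activation function $\rr$, width $2n+2m+W_0$, and depth at most $C(\rr,n,m)\,\delta^{-2n}$ that approximates $f$ to accuracy $C(n,m)\,\omega(f,\delta)$.
\end{Cor}

\begin{proof}
Write $\omega=\omega(f,\delta)$.
Each real component $g$ of $f$ satisfies $|g(z)-g(z')|\le\omega\,(1+\|z-z'\|/\delta)$.
So it is within $\omega$ of the $(\omega/\delta)$-Lipschitz function $z\mapsto\min_{z'}(g(z')+\omega\|z-z'\|/\delta)$.
Subtract the values at $0$, rescale, and apply Theorem~\ref{thm:main}(ii) with $s=1$ and $\eps=\delta$.
\end{proof}

The corresponding depth bound in \cite[Section~5]{GJM} has order $\delta^{-4n}$.
It holds at width $2n+2m+1$, but requires $\rr$ to be smooth and non-polyharmonic on an open set.

\section{Optimality and necessity of our assumptions}\label{sec:necessity}

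The order in Theorem~\ref{thm:main}(ii) cannot be improved for any activation function.
This is the theorem of DeVore, Howard, and Micchelli \cite{DHM}; see also \cite[Theorem~4.1]{GV}.
We recall the short argument, which applies equally to Theorem~\ref{thm:real}(ii).

\begin{Prop}
Let $\rr$ be arbitrary.
Suppose that CVNNs of width $W$ and depth $L$, with weights depending continuously on $f$, approximate every $f\in\mathcal F^s(\Omega_n;\CC^m)$ to accuracy $\eps$.
Then $L\ge c\,\eps^{-2n/s}$, where $c=c(n,m,s,W)>0$.
\end{Prop}

\begin{proof}
The networks have $P=O(L)$ real parameters.
Let $M$ be the least integer with $M^{2n}>P$.
Take $M^{2n}$ smooth bumps of height $c'M^{-s}$, supported in the cells of a uniform grid.
For small $c'$, their combinations with real coefficient vectors of maximum norm $1$ lie in $\mathcal F^s$.
These combinations form a sphere of dimension at least $P$.
By the Borsuk--Ulam theorem, some $f$ in this sphere gets the same weights as $-f$.
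Hence $\eps\ge c'M^{-s}$.
\end{proof}

In Theorem~\ref{thm:main}(i), a logarithm cannot be avoided.

\begin{Prop}
For the admissible function $\rr(z)=|z|^2$, every CVNN that approximates $\relu$ on $[-1,1]$ to accuracy $\eps$ has depth at least $\log(1/\eps)-O(1)$.
\end{Prop}

\begin{proof}
On the real line, a network of depth $L$ is a polynomial of degree at most $2^L$.
By Bernstein's theorem \cite{Ber}, the uniform distance on $[-1,1]$ from $|t|=2t_+-t$ to the polynomials of degree at most $N$ is at least $c/N$.
\end{proof}

Finally, the non-zero derivative cannot be dropped from the hypotheses.
Let $\mathfrak c$ be the Cantor function, extended by $0$ to the left and by $1$ to the right, and put $\rr(z)=\mathfrak c(\RE z)$.
This function is H\"older continuous and differentiable almost everywhere.
It is not smooth, hence not polyharmonic, so its shallow networks are universal \cite[Theorem~1.3]{Voi}.

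\begin{Prop}\label{prop:cantor}
Let $\eps\in(0,\frac13)$ and $\kappa=\log2/\log3$.
Every CVNN with activation function $\mathfrak c(\RE z)$ that approximates $\relu$ on $[0,1]$ to accuracy $\eps$ has width at least $c\,\eps^{-(1-\kappa)}$, whatever its depth.
Here $c>0$ is absolute.
\end{Prop}

\begin{proof}
Divide $[0,1]$ into $N=\lfloor1/(3\eps)\rfloor$ equal intervals.
The network cannot be constant on any of them.
On $[0,1]$, a neuron of the first layer has the form $t\mapsto\mathfrak c(at+b)$ with $a,b\in\RR$.
Let $a\neq0$.
By self-similarity, the part of the Cantor set in an interval of length $|a|$ is covered by $O(N^\kappa)$ intervals of length $|a|/N$, uniformly in $a$.
So each neuron is non-constant on only $O(N^\kappa)$ of the $N$ intervals.
The width $W$ therefore satisfies $N=O(WN^\kappa)$.
\end{proof}

\begin{Rem}
The function $\mathfrak c(\RE z-1)$ is nevertheless a gate.
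The proof of Theorem~\ref{thm:real} uses $\sigma'(t_0)\neq0$ only to carry the registers.
If identity neurons are allowed, that theorem therefore holds for every continuous non-affine $\sigma$ with a point of differentiability.
This includes every continuous monotone non-affine $\sigma$.
\end{Rem}

Two questions remain open.
We do not know the smallest exponents of the logarithm that are valid in Theorem~\ref{thm:main}(i) for all admissible functions.
We also do not know whether discontinuously chosen weights improve the order in Theorem~\ref{thm:main}(ii) for every admissible function, as they do for the ReLU \cite{YZ}.

\end{document}
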